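# Kernel friction between replicas for underdamped Langevin sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We couple $N$ replicas of underdamped Langevin dynamics through one friction matrix, the inverse of a regularised Gram matrix of their positions. Its formula involves neither the target nor the observable. The potential is smooth, has bounded second and third derivatives and is strongly convex outside a ball. The dynamics start at equilibrium.

Our main result concerns the Metropolised discretisation with a convex potential. If the step size is small enough, and the number of replicas and the run length are then large enough, the mean square error of every square integrable observable is at most $2+\varepsilon$ times that of independent sampling with one sample per gradient evaluation. The constant $2$ depends on neither the dimension nor the condition number, although the required step size and number of replicas depend on the target. In the small step limit, no friction gives a smaller constant for this class of targets.

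In continuous time we do not assume convexity. For potentials and observables with polynomially bounded derivatives of all orders, the asymptotic variance is $O(N^{-3/2})$ in every dimension. This order is optimal among frictions of the same size whenever the observable is correlated with the potential.

## 1 Introduction

Let $\pi\propto e^{-U}$ be a probability measure on $\mathbb R^n$ and let $f\in L^2(\pi)$. One way to compute $\pi(f)$ is to average $f$ along the underdamped Langevin dynamics
$$
dq=p\,dt,\qquad dp=-\nabla U(q)\,dt-\Gamma p\,dt+\sqrt{2\Gamma}\,dW. \tag{1.1}
$$
Every friction matrix $\Gamma$ preserves $\tilde\pi=\pi\otimes\mathcal N(0,I_n)$, but the variance of the average depends on $\Gamma$. Chak, Kantas, Lelièvre and Pavliotis [4] computed the gradient of the asymptotic variance with respect to a constant $\Gamma$ and used it to tune the friction to given observables. They left position-dependent friction, Metropolisation and discrete time open. We address the question behind these problems: how much accuracy per gradient evaluation can a choice of friction provide?

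A natural criterion is the integrated autocorrelation time of the worst observable, which equals $1$ for independent samples. With step size $h$, it is at least of order $h^{-2}$ steps for the Metropolis-adjusted Langevin algorithm (MALA) with proposal covariance $h^2I_n$. For tuned scalar friction and Gaussian targets, Skeel and Hartmann [20] find the order $(\omega h)^{-1}$, where $\omega$ is the lowest frequency. For convex $U$ with Poincaré constant $C_P$, Ye, Wang and Zhang [24] bound its continuous-time analogue by $4\sqrt{C_P}$, which corresponds to $4\sqrt{C_P}/h$ steps. Position-dependent frictions built from the Hessian or the force are studied in [14, 13].

We show that friction can remove both the divergence as $h\to0$ and the dependence of the limiting bound on the convex target. Apply (1.1) to $N$ replicas $\mathbf q=(q_1,\dots,q_N)$, with potential $\sum_iU(q_i)$ and friction
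$$
\Gamma(\mathbf q)=2\big(hI+N^{-1/2}K(\mathbf q)\big)^{-1},\qquad K(\mathbf q)=\big(k(q_i,q_j)I_n\big)_{1\le i,j\le N}, \tag{1.2}
$$
where $k$ is a fixed kernel. At equilibrium the replicas are independent at each time. The friction acts only on their correlations at different times. Under Assumption 1 below, and from equilibrium, we prove the following.

1. For convex $U$, the Metropolised scheme has worst-case autocorrelation time at most $2+\varepsilon$, provided $h$ is small and $N$ is then large (Theorem 3.4 and Corollary 3.5). This covers all of $L^2(\pi)$, including indicator functions.
2. As $h\to0$, no other friction improves the constant $2$ over this class of targets, even if it depends on $U$ (Theorem 3.6).
3. In continuous time, for $U$ and $f$ with polynomially bounded derivatives, a friction of the same form gives asymptotic variance $O(N^{-3/2})$, against order $N^{-1}$ for independent replicas (Theorem 4.1).

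Cost is counted in evaluations of $U$ and $\nabla U$. The linear algebra for (1.2) is not counted, and the required $N$ may be very large; see Section 6.2.

### 1.1 Outline of approach

Write $f-\pi(f)=b\cdot\nabla U-\operatorname{div}b$ for a vector field $b$. Along the Hamiltonian flow,
$$
\frac{d}{dt}\sum_i b(q_i)\cdot p_i=-\sum_i\big(f(q_i)-\pi(f)\big)+\sum_i\big(p_i\cdot Db(q_i)p_i-\operatorname{div}b(q_i)\big). \tag{1.3}
$$
A total derivative contributes no asymptotic variance. We therefore want weak friction on the linear function of momentum on the left, so that it receives little noise. We also want strong friction on the quadratic function on the right, so that it averages out quickly.

For scalar friction these aims conflict. For many replicas they are compatible. The vector $(b(q_i))_i$ is concentrated on the large eigenvalues of $K$, where (1.2) is small. The quadratic term is block diagonal, and its variance is controlled by the diagonal blocks of $\Gamma^{-1}$, which are also small.

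In discrete time we replace (1.3) by an exact identity based on Gaussian integration by parts. It uses no derivative of $f$, which is why the result is uniform over $L^2(\pi)$. Each replica has its own accept-reject step, so the rejection rate does not grow with $N$.

Section 2 gives the setting. Section 3 treats the Metropolised dynamics and Section 4 treats continuous time. The main single-replica estimate is proved in Section 5, and Section 6 discusses related methods and limitations.

## 2 Setting

**Assumption 1.** $U\in C^\infty(\mathbb R^n)$, its second and third derivatives are bounded, and $D^2U\ge mI_n$ outside some ball, for some $m>0$.

This assumption holds throughout. Let $\kappa\ge0$ be the smallest number such that $D^2U\ge-\kappa I_n$ everywhere. Thus $\kappa=0$ when $U$ is convex.

### 2.1 Preliminaries and notation

The positive constants $c,C,h_0$ depend only on $U$ and $n$, and $h_0\le1$. Matrices carry the Frobenius norm. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product under the relevant equilibrium law, and $L_0^2(\pi)$ for the centred functions. A smooth function is *tempered* if it and all its derivatives grow at most polynomially.

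Let $H(q,p)=U(q)+|p|^2/2$, and let $\Pi$ denote integration of $p$ against $\mathcal N(0,I_n)$. For $g\in L^2(\tilde\pi)$ put
$$
\bar g(\mathbf q,\mathbf p)=N^{-1/2}\sum_{i=1}^N\big(g(q_i,p_i)-\tilde\pi(g)\big).
$$
The map $g\mapsto\bar g$ is an isometry on centred functions.

For a vector field $b$ let $\nabla^*b=b\cdot\nabla U-\operatorname{div}b$. For $b\in C_c^\infty$, two integrations by parts give Bochner's identity
$$
\|\nabla^*b\|^2=\int\big(\operatorname{Tr}((Db)^2)+b\cdot D^2U\,b\big)\,d\pi. \tag{2.1}
$$

Assumption 1 implies $q\cdot\nabla U\ge c|q|^2-C$, so $\pi$ has Gaussian tails. The identity $\int g^2\,q\cdot\nabla U\,d\pi=\int(ng^2+2g\,q\cdot\nabla g)\,d\pi$ then gives
$$
\|(1+|q|)g\|\le C(\|g\|+\|\nabla g\|). \tag{2.2}
$$

The potential $U$ differs from a strongly convex function by a bounded function. To see this, add a radial function whose radial derivative equals $(\kappa+m)|q|$ on a large ball and then decreases to zero with slope at least $-m/2$.

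Hence $\pi$ satisfies a Poincaré inequality $\operatorname{Var}_\pi(g)\le C_P\|\nabla g\|^2$. Also, every measurable partition $S_1,S_2,S_3$ of $\mathbb R^n$ satisfies
$$
\pi(S_3)\ge c\operatorname{dist}(S_1,S_2)\min\big(\pi(S_1),\pi(S_2)\big). \tag{2.3}
$$
Both inequalities hold for strongly log-concave measures [2, 5] and survive bounded changes of the potential.

### 2.2 Poisson equation and kernel approximation

**Lemma 2.1.** For $f\in L_0^2(\pi)$, the equation $\nabla^*\nabla\phi=f$ has a solution whose gradient $b=b_f$ satisfies
$$
\|b\|^2\le C_P\|f\|^2,\qquad \|Db\|^2\le\|f\|^2+\kappa\|b\|^2,\qquad \|(1+|q|)b\|\le C\|f\|.
$$
The map $f\mapsto b_f$ is compact into $L^2(\pi)$. The functions $f$ arising from $\phi\in C_c^\infty$ are dense in $L_0^2(\pi)$. If $U$ and $f$ are tempered, so is $b_f$.

*Proof.* The operator $\nabla^*\nabla$ is essentially self-adjoint on $C_c^\infty$ [2, Section 3.2] and has spectral gap at least $1/C_P$. This gives existence, density and the first bound. The other bounds follow from (2.1), (2.2) and density. Together with Rellich's theorem, they give compactness.

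Suppose that $U$ and $f$ are tempered. The overdamped diffusion is geometrically ergodic in the supremum norm weighted by $1+|q|^{2l}$, for every $l\ge1$ [17]. Thus $\phi=\int_0^\infty e^{-t\nabla^*\nabla}f\,dt$ grows at most polynomially.

Fix $j$, and rescale the equation on the ball of radius $(1+|x|)^{-l}$ about $x$. For large $l$, the rescaled coefficients are bounded in $C^j$ uniformly in $x$. Interior Schauder estimates then bound the derivatives of $\phi$ up to order $j$ polynomially. ∎

We use a Matérn kernel and a weighted version of it:
$$
k_0(x,y)=\frac1Z\int_{\mathbb R^n}\frac{\cos(\xi\cdot(x-y))}{(1+|\xi|^2)^{n+1}}\,d\xi,\qquad k_1(x,y)=w(x)w(y)k_0(x,y).
$$
Here $Z$ is chosen so that $k_0(x,x)=1$, and $w(x)=\exp\sqrt{1+|x|^2}$. Both kernels are $C^2$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel in use, applied componentwise to vector fields. For $k_0$ it is the Sobolev space $H^{n+1}(\mathbb R^n)$. For $k_1$ it is $wH^{n+1}(\mathbb R^n)$, which contains every tempered function. Define
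$$
a(b,\lambda)=\inf_{b_0\in\mathcal H}\big(\|b-b_0\|^2+\lambda\|b_0\|_{\mathcal H}^2\big).
$$
Then $a(\cdot,\lambda)^{1/2}$ is a seminorm bounded by $\|\cdot\|$.

**Lemma 2.2.**

(i) For $\theta>0$, $\mathbf q\sim\pi^{\otimes N}$ and $\mathbf b=(b(q_i))_i$,
$$
N^{-1}\mathbb E\big[\mathbf b\cdot(I+\theta K)^{-1}\mathbf b\big]\le a\big(b,(\theta N)^{-1}\big).
$$

(ii) For $k_0$, we have $\sup_{\|f\|\le1}a(b_f,\lambda)\to0$ as $\lambda\to0$.

(iii) For $k_0$ and tempered $b$, there are $C_b$ and $l$ such that $a(b,\lambda)\le C_b\lambda\log^l(1/\lambda)$ for $\lambda\le1/2$.

*Proof.* (i) The reproducing property gives $|x\cdot\mathbf b_0|\le\|b_0\|_{\mathcal H}(x\cdot Kx)^{1/2}$ for $x\in\mathbb R^{nN}$. Therefore
$$
\mathbf b\cdot(I+\theta K)^{-1}\mathbf b=\sup_x\big(2x\cdot\mathbf b-|x|^2-\theta\,x\cdot Kx\big)\le|\mathbf b-\mathbf b_0|^2+\theta^{-1}\|b_0\|_{\mathcal H}^2.
$$
Take expectations and minimise over $b_0$.

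(ii) Since $\mathcal H$ is dense in $L^2(\pi)$, the $1$-Lipschitz functions $a(\cdot,\lambda)^{1/2}$ tend to zero pointwise. They therefore do so uniformly on compact sets, and Lemma 2.1 applies.

(iii) Let $b_0$ be a smooth cutoff of $b$ at radius $R$. Then $\|b_0\|_{\mathcal H}$ is at most polynomial in $R$, and $\|b-b_0\|^2\le C_be^{-cR^2}$. Take $cR^2=\log(1/\lambda)$. ∎

## 3 Variance of the Metropolised dynamics

The leapfrog step for one replica is
$$
q'=q+hp-\tfrac{h^2}2\nabla U(q),\qquad p'=p-\tfrac h2\big(\nabla U(q)+\nabla U(q')\big). \tag{3.1}
$$
Put $\Delta=H(q',p')-H(q,p)$ and $\alpha=\min(1,e^{-\Delta})$.

In this section a *friction* is any measurable symmetric $nN\times nN$ matrix field with $0\le\Gamma(\mathbf q)\le(2/h)I$. Set
$$
A=(I-\tfrac h2\Gamma)(I+\tfrac h2\Gamma)^{-1}.
$$
This parametrises all symmetric fields with $0\le A\le I$. In particular, it includes the exact Ornstein–Uhlenbeck step for friction of any size.

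**Algorithm 1.** Start from $\tilde\pi^{\otimes N}$ and repeat the following.

1. Independently for each $i$, replace $(q_i,p_i)$ by $(q_i',p_i')$ with probability $\alpha(q_i,p_i)$, and otherwise by $(q_i,-p_i)$.
2. Replace $\mathbf p$ by $A(\mathbf q)\mathbf p+(I-A(\mathbf q)^2)^{1/2}\xi$, with a fresh $\xi\sim\mathcal N(0,I)$.

This is the scheme of Horowitz [11] with a separate test for each replica. The choice $A=0$ gives independent MALA chains. Each iteration uses one new evaluation of $U$ and $\nabla U$ per replica.

Let $\mathbf q^t$ denote the positions after $t$ iterations, and define
$$
V_T(f)=NT\;\mathbb E\bigg[\Big(\frac1{NT}\sum_{t=1}^T\sum_{i=1}^Nf(q_i^t)-\pi(f)\Big)^2\bigg].
$$
For $NT$ independent samples this quantity would equal $\operatorname{Var}_\pi(f)$.

### 3.1 Preliminary results and the main estimate

The map $\iota(q,p)=(q',-p')$ is a volume-preserving involution. The measure $\alpha\tilde\pi$ is $\iota$-invariant, since its density is proportional to $\min(e^{-H},e^{-H\circ\iota})$. Hence the Markov kernel
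$$
Mg=\alpha\,g\circ\iota+(1-\alpha)g
$$
is reversible, and
$$
\mathbb E[\alpha\,g(q',p')]\le\tilde\pi(g)\qquad\text{for }g\ge0. \tag{3.2}
$$

Let $\mathcal P_0=M^{\otimes N}$. Let $\mathcal P_1$ reverse all momenta and then perform step 2. Both kernels are reversible for $\tilde\pi^{\otimes N}$, and one iteration consists of $\mathcal P_0$ followed by $\mathcal P_1$. Note that $\mathcal P_0\bar g=\overline{Mg}$.

For a reversible kernel $\mathcal P$ write $\mathcal D_{\mathcal P}(\Psi)=\langle\Psi,(I-\mathcal P^2)\Psi\rangle$. This is the mean conditional variance of $\Psi$ after one transition. Its square root is a seminorm.

**Lemma 3.1.** Let $F=F(\mathbf q)$, $\Psi_0$ and $\Psi_1$ be square integrable. Put $S_T=\sum_{t=1}^TF(\mathbf q^t)$ and $\mathcal D=\mathcal D_{\mathcal P_0}(\Psi_0)+\mathcal D_{\mathcal P_1}(\Psi_1)$.

(i) If $F=(I-\mathcal P_0)\Psi_0+(I-\mathcal P_1)\Psi_1$, then
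$$\|S_T\|\le\sqrt{T\mathcal D}+\|(I-\mathcal P_0)\Psi_0\|.$$

(ii) If $G=(I+\mathcal P_0)\Psi_0=(I+\mathcal P_1)\Psi_1$, then
$$\|S_T\|\big(\sqrt{T\mathcal D}+\|G\|\big)\ge T|\langle F,G\rangle|.$$

*Proof.* Let $X_0,\dots,X_{2T}$ be the stationary chain that alternates $\mathcal P_0$ and $\mathcal P_1$. Read the indices of $\mathcal P_s$ and $\Psi_s$ modulo $2$, and put $F_s=(I-\mathcal P_s)\Psi_s$. Then
$$
Y_s:=F_s(X_s)+F_s(X_{s+1})=\big[\Psi_s(X_{s+1})-\mathcal P_s\Psi_s(X_s)\big]+\big[\Psi_s(X_s)-\mathcal P_s\Psi_s(X_{s+1})\big].
$$
The first brackets are martingale differences. By reversibility, the second brackets are martingale differences in reversed time. Each bracket has variance $\mathcal D_{\mathcal P_s}(\Psi_s)$. Thus $Y=\sum_{s=0}^{2T-1}Y_s$ satisfies $\|Y\|\le2\sqrt{T\mathcal D}$.

For (i), both $X_{2t-1}$ and $X_{2t}$ have position $\mathbf q^t$. Hence $Y=2S_T+F_0(X_0)-F_0(X_{2T})$, which gives the bound.

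For (ii), we have $\mathbb E[Y_s\mid X_s]=(I-\mathcal P_s)G(X_s)$, and the same identity holds with $X_{s+1}$ in place of $X_s$. Telescoping forwards and backwards from any time $r$ gives
$$
\mathbb E\big[Y+G(X_0)+G(X_{2T})\mid X_r\big]=2G(X_r).
$$
Multiply by $F(X_r)$, take expectations, sum over $r=2,4,\dots,2T$ and apply the Cauchy–Schwarz inequality. ∎

At fixed $\mathbf q$, identify the Hermite polynomials of degree $j$ in $\mathbf p$ isometrically with symmetric $j$-tensors. By Mehler's formula, $\mathcal P_1$ acts on them as $(-A)^{\otimes j}$.

**Lemma 3.2.** Use the friction (1.2) with $k=k_0$, and let $\theta=(h\sqrt N)^{-1}$. If $g\in L^2(\tilde\pi)$ and $\Pi g=0$, then $\bar g=(I-\mathcal P_1)\Psi$ for some square integrable $\Psi$ with
$$
\mathcal D_{\mathcal P_1}(\Psi)\le(1+\theta)\|g\|^2.
$$
If $g=b(q)\cdot p$, then also $\mathcal D_{\mathcal P_1}(\Psi)\le a(b,h/\sqrt N)$.

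*Proof.* Let $\varphi(x)=(1+x)/(1-x)$, which is increasing on $(-1,1)$. Since $h\Gamma/2=(I+\theta K)^{-1}$, we have $\varphi(A)=I+\theta K$. As $0\le K\le NI$, the eigenvalues of $A$ lie in a fixed compact subset of $[0,1)$.

The function $\bar g$ has no component of degree zero. Hence $\Psi=(I-\mathcal P_1)^{-1}\bar g$ is well defined, and
$$\mathcal D_{\mathcal P_1}(\Psi)=\langle\bar g,\varphi(\mathcal P_1)\bar g\rangle.$$

In odd degrees, $\varphi((-A)^{\otimes j})\le I$. In even degrees $j\ge2$, diagonalising $A$ gives
$$
\varphi(A^{\otimes j})\le(I+\theta K)\otimes I^{\otimes(j-1)}.
$$
The degree $j$ component of $\bar g$ is a sum over $i$ of tensors in $E_i^{\otimes j}$, where $E_i$ is the momentum space of replica $i$. In the quadratic form on the right, the terms involving two different replicas vanish, because their second tensor factors are orthogonal. The remaining terms carry the factor $1+\theta k_0(q_i,q_i)=1+\theta$. This proves the first bound.

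In degree one, $\varphi(-A)=(I+\theta K)^{-1}$. The second bound therefore follows from Lemma 2.2(i). ∎

The next result is the discrete counterpart of (1.3). It concerns one replica, and its proof is deferred to Section 5.

**Proposition 3.3.** Let $h\le h_0$, $\phi\in C_c^\infty$, $b=\nabla\phi$ and $f=\nabla^*b$. There are $\psi,g\in L^2(\tilde\pi)$ with $\Pi g=0$ such that
$$
f=(I-M)\psi+\frac2h\,b\cdot p+g \tag{3.3}
$$
and
$$
\big(\mathcal D_M(\psi)+\|g\|^2\big)^{1/2}\le\big(2\|f\|^2+2\kappa\|b\|^2\big)^{1/2}+C\sqrt h\,\|f\|. \tag{3.4}
$$

**Theorem 3.4.** Let Assumption 1 hold. Run Algorithm 1 with the friction (1.2), $k=k_0$, $h\le h_0$ and $N\ge h^{-2}$. Put $\theta=(h\sqrt N)^{-1}$. For all $T\ge1$ and $f\in L_0^2(\pi)$,
$$
\sqrt{V_T(f)}\le\sqrt{2(1+\theta)\big(\|f\|^2+\kappa\|b_f\|^2\big)}+\frac2h\sqrt{a\big(b_f,h/\sqrt N\big)}+C\Big(\sqrt h+\frac1{h\sqrt T}\Big)\|f\|. \tag{3.5}
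$$

*Proof.* Both sides are continuous in $f\in L_0^2(\pi)$. By Lemma 2.1 we may therefore assume that Proposition 3.3 applies.

Sum (3.3) over the replicas. Take $\Psi_0=\bar\psi$, and let $\Psi_1$ be the sum of the functions that Lemma 3.2 provides for the last two terms. Then $\mathcal D_{\mathcal P_0}(\Psi_0)=\mathcal D_M(\psi)$ and
$$
\mathcal D_{\mathcal P_1}(\Psi_1)^{1/2}\le\sqrt{1+\theta}\,\|g\|+\frac2h\,a(b,h/\sqrt N)^{1/2}.
$$
By (3.3) and (3.4), $\|(I-M)\psi\|\le C\|f\|/h$. For $F=\bar f$ we have $V_T(f)=\|S_T\|^2/T$. The result follows from Lemma 3.1(i), (3.4) and $\theta\le1$. ∎

**Corollary 3.5.** In the setting of Theorem 3.4, put $\tau_U=2(1+\kappa C_P)$. In particular, $\tau_U=2$ for convex $U$.

(i) For every $\varepsilon>0$ and every sufficiently small $h$, there is $N_0$ such that
$$
V_T(f)\le(\tau_U+\varepsilon)\operatorname{Var}_\pi(f)
$$
for all $N\ge N_0$, all $T\ge h^{-3}$ and all $f\in L^2(\pi)$.

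(ii) Suppose that $U$ and $f$ are tempered, and fix $\delta>0$. If $h\to0$ with $N,T\ge h^{-2-\delta}$, then $\limsup V_T(f)\le\tau_U\operatorname{Var}_\pi(f)$.

*Proof.* Centre $f$ and use $\|b_f\|^2\le C_P\|f\|^2$ in (3.5).

In (i), the last term is at most $C\sqrt h\|f\|$. At fixed $h$, as $N\to\infty$, we have $\theta\to0$, and the middle term tends to zero uniformly over $\|f\|\le1$ by Lemma 2.2(ii).

In (ii), Lemma 2.2(iii) bounds the square of the middle term by a constant times $\theta\log^lN$. Since $\theta\le N^{-\delta/(4+2\delta)}$, this tends to zero. So does the last term. ∎

### 3.2 Optimality of the constant

Define the best worst-case autocorrelation time of Algorithm 1 by
$$
\tau_*(U,h)=\inf_{N,\,\Gamma}\ \sup_{\operatorname{Var}_\pi(f)=1}\ \limsup_{T\to\infty}V_T(f).
$$
The infimum is over all frictions, including those designed for the given $U$.

**Theorem 3.6.** Let Assumption 1 hold and let $h\le h_0$. For every $N$, every friction and every $f\in L^2(\pi)$,
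$$
\liminf_{T\to\infty}V_T(f)\ge\frac{\operatorname{Cov}_\pi(f,U)^2}{n/2+Ch^2}. \tag{3.6}
$$
Consequently, in every dimension $n\ge1$,
$$
\sup_U\ \liminf_{h\to0}\tau_*(U,h)=\sup_U\ \limsup_{h\to0}\tau_*(U,h)=2,
$$
where $U$ ranges over the convex potentials satisfying Assumption 1.

*Proof.* We apply Lemma 3.1(ii) with $F=\bar f$ and $G=\bar H$. Then $\langle F,G\rangle=\operatorname{Cov}_\pi(f,U)$.

The function $\bar H$ has Hermite components of degrees $0$ and $2$. On these, $\mathcal P_1$ acts as $I$ and as $A^{\otimes2}\ge0$. Thus $\Psi_1=(I+\mathcal P_1)^{-1}\bar H$ exists, and
$$
\mathcal D_{\mathcal P_1}(\Psi_1)=\big\langle\bar H,(I-\mathcal P_1)(I+\mathcal P_1)^{-1}\bar H\big\rangle\le\operatorname{Var}(|p|^2/2)=n/2.
$$

On a pair $\{z,\iota z\}$ of distinct points, $M$ has eigenvalues $1$ and $-e^{-|\Delta|}$. Write $H=H_0+H_1$, where $H_0$ is the average over the pair with weights proportional to $e^{-H}$. Then $|H_1|\le|\Delta|$. Set
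$$
\psi=\frac{H_0}2+\frac{H_1}{1-e^{-|\Delta|}},
$$
with the last term equal to zero when $\Delta=0$. This function is square integrable and solves $(I+M)\psi=H$. By Lemma 5.1(a) below,
$$
\mathcal D_M(\psi)=\mathbb E\big[H_1^2\coth(|\Delta|/2)\big]\le\mathbb E\big[\Delta^2+2|\Delta|\big]\le Ch^2.
$$
Taking $\Psi_0=\bar\psi$ proves (3.6).

With $f=U$ we obtain $\liminf_{h\to0}\tau_*(U,h)\ge2\operatorname{Var}_\pi(U)/n$. The convex potentials
$$U_\epsilon(q)=\sqrt{\epsilon^2+|q|^2}+\epsilon|q|^2$$
satisfy Assumption 1. By dominated convergence, the variance of $U_\epsilon$ under its own target tends, as $\epsilon\to0$, to the variance of $|q|$ under the density proportional to $e^{-|q|}$. This is the variance of a Gamma$(n,1)$ variable, namely $n$. Both suprema are therefore at least $2$, and Corollary 3.5(i) gives the reverse inequality. ∎

## 4 The continuous-time case

Consider (1.1) for $N$ replicas, started from $\tilde\pi^{\otimes N}$. Let $\Gamma(\mathbf q)$ be bounded, $C^2$ and positive definite. The coefficients are locally Lipschitz with linear growth, so there is a unique global solution $Z_t$. Its generator is $\mathcal A+\mathcal S$, where
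$$
\mathcal A=\sum_i\big(p_i\cdot\nabla_{q_i}-\nabla U(q_i)\cdot\nabla_{p_i}\big),\qquad \mathcal S=-\Gamma\mathbf p\cdot\nabla_{\mathbf p}+\Gamma:D_{\mathbf p}^2.
$$

The process is stationary, and its time reversal has generator $-\mathcal A+\mathcal S$. Indeed, the symmetric splitting into Hamiltonian and exact Ornstein–Uhlenbeck steps is stationary and reversible up to momentum reversal. These properties pass to its diffusion limit [23, Theorem 11.2.3].

Define
$$
e_T(f)=\Big\|\frac1{NT}\sum_{i=1}^N\int_0^Tf(q_i(t))\,dt-\pi(f)\Big\|.
$$

### 4.1 Dependence on the number of replicas

**Theorem 4.1.** Let Assumption 1 hold.

(i) Let $U$ and $f$ be tempered, and put $b=b_{f-\pi(f)}$. Take $\Gamma=\sqrt N(I+K)^{-1}$ with $k=k_1$. Then
$$B_f=\|b\|_{\mathcal H}^2+\int(1+w^2)|Db|^2\,d\pi$$
is finite, and for all $N\ge1$ and $T>0$,
$$
e_T(f)\le\frac{\sqrt{2B_f}}{N^{3/4}\sqrt T}+\frac{2\|b\|}{\sqrt N\,T}.
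$$

(ii) For every friction as above with $\Gamma\le\sqrt N\,I$, and every $f\in L^2(\pi)$,
$$
\liminf_{T\to\infty}Te_T(f)^2\ge\frac{2\operatorname{Cov}_\pi(f,U)^2}{nN^{3/2}}.
$$

*Proof.* Put $\mathcal E(G)=\mathbb E[\nabla_{\mathbf p}G\cdot\Gamma\nabla_{\mathbf p}G]$. For $G\in C^2$ with $\mathcal E(G)<\infty$, define
$$
\begin{aligned}
\mathsf M^G&=G(Z_T)-G(Z_0)-\int_0^T(\mathcal S+\mathcal A)G(Z_t)\,dt,\\
\hat{\mathsf M}^G&=G(Z_0)-G(Z_T)-\int_0^T(\mathcal S-\mathcal A)G(Z_t)\,dt.
\end{aligned}
$$
By Itô's formula, these are the terminal values of a forward and a backward martingale. Each has second moment $2T\mathcal E(G)$.

(i) Finiteness of $B_f$ follows from Lemma 2.1 and the Gaussian tails of $\pi$. Let $J=\overline{b\cdot p}$, and let $B$ be the symmetric block diagonal matrix with blocks $N^{-1/2}Db(q_i)$. Solve $\Gamma X+X\Gamma=B$ and put $\Psi=\mathbf p\cdot X\mathbf p-\operatorname{Tr}X$.

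Then $-\mathcal S\Psi=\mathbf p\cdot B\mathbf p-\operatorname{Tr}B$, so (1.3) reads $\bar f=-\mathcal AJ-\mathcal S\Psi$. Consequently
$$
\int_0^T\bar f(Z_t)\,dt=J(Z_0)-J(Z_T)+\tfrac12\big(\mathsf M^{\Psi+J}+\hat{\mathsf M}^{\Psi-J}\big). \tag{4.1}
$$

Parity in $\mathbf p$ gives $\mathcal E(\Psi\pm J)=\mathcal E(\Psi)+\mathcal E(J)$. Lemma 2.2(i) with $\theta=1$ gives $\mathcal E(J)\le N^{-1/2}\|b\|_{\mathcal H}^2$. In an eigenbasis of $\Gamma$, with eigenvalues $\gamma_j$,
$$
\mathcal E(\Psi)=2\,\mathbb E\sum_{j,l}\frac{B_{jl}^2}{\gamma_j+\gamma_l}\le\mathbb E\operatorname{Tr}(\Gamma^{-1}B^2)=N^{-1/2}\int(1+w^2)|Db|^2\,d\pi.
$$
Here we used $4/(x+y)\le1/x+1/y$ and the fact that $B^2$ is block diagonal. The norm of (4.1) is thus at most $(2TB_f/\sqrt N)^{1/2}+2\|b\|$. Divide by $\sqrt N\,T$.

(ii) Let $G=\bar H$. Then $\mathcal AG=0$ and $\mathcal E(G)=N^{-1}\mathbb E\operatorname{Tr}\Gamma\le n\sqrt N$. Put
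$$
Y=-\int_0^T\mathcal SG(Z_t)\,dt=\tfrac12(\mathsf M^G+\hat{\mathsf M}^G).
$$
The forward martingale on $[t,T]$ and the backward martingale on $[0,t]$ give
$$\mathbb E[Y+G(Z_0)+G(Z_T)\mid Z_t]=2G(Z_t).$$
Multiplying by $\bar f(Z_t)$ and integrating, we obtain
$$
2T|\operatorname{Cov}_\pi(f,U)|\le\sqrt N\,Te_T(f)\big(\sqrt{2T\mathcal E(G)}+2\|G\|\big).
$$
Let $T\to\infty$. ∎

### 4.2 A quadratic case

The improvement in $N$ requires dependence on position. Take $n=1$, $U=f=q^2/2$ and any constant $N\times N$ friction matrix. The process is Gaussian, and $\|q_i(t)-q_i(0)\|\le|t|$. Hence
$$
\mathbb E\big[\bar f(Z_0)\bar f(Z_t)\big]=\frac1{2N}\sum_{i,j}\mathbb E[q_i(0)q_j(t)]^2\ge\frac12\Big(1-\frac{t^2}2\Big)_+^2.
$$
Integration in $t$ gives $\liminf_TTe_T(f)^2\ge8\sqrt2/(15N)$. No constant friction improves the order $N^{-1}$ in this example.

## 5 Proofs

It remains to prove Proposition 3.3. Throughout this section $h\le h_0$, and $(q,p)\sim\tilde\pi$ is a single replica. Put
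$$d=q'-q,\qquad P=1+|p|,\qquad Q=1+|q|.$$
A prime denotes evaluation at $(q',p')$. From
$$d=hp-\tfrac{h^2}2\nabla U=hp'+\tfrac{h^2}2\nabla U'$$
and $|\nabla U|\le CQ$, we have
$$
\begin{gathered}
|d|\le h|p|+Ch^2Q,\qquad \min(|d|,|d|^2)\le Ch^2QP^2,\\
Q'\le CQP,\qquad P'+hQ'\le C(P+hQ).
\end{gathered} \tag{5.1}
$$
The second bound follows by considering which term dominates in the first. Since $\iota$ is an involution, all four bounds also hold with primed and unprimed variables exchanged.

**Lemma 5.1.**

(a) The bounds
$$
|\Delta|\le Ch^2(P+hQ)^2,\qquad|\Delta|\le Ch^3Q^2P^3,\qquad|\nabla_p\Delta|\le Ch^3QP^2
$$
hold. They also hold with $P',Q'$ on the right.

(b) On $\{\Delta>0\}$ we have $|d|\le ChP$. Everywhere,
$$1-\alpha\le C\min(h^2P^2,\;h^3QP^3).$$

*Proof.* Let $\Theta_s=D^2U(q+sd)$ and $\Theta=\int_0^1\Theta_s\,ds$, so that $\nabla U'-\nabla U=\Theta d$. Substitute $p=d/h+\frac h2\nabla U$ and $p'=d/h-\frac h2\nabla U'$ into $\Delta$. Taylor's formula gives
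$$
\Delta=\int_0^1\big(\tfrac12-s\big)\,d\cdot\Theta_sd\,ds+\frac{h^2}8(\nabla U+\nabla U')\cdot\Theta d. \tag{5.2}
$$
Using $h^2\nabla U=2(hp-d)$, this becomes
$$
\Delta=-\int_0^1s\,d\cdot\Theta_sd\,ds+\frac h2\,p\cdot\Theta d+\frac{h^2}8|\Theta d|^2. \tag{5.3}
$$
Direct differentiation using (3.1) gives
$$
\nabla_p\Delta=\frac h2(\Theta-\Theta_1)d+\frac{h^3}4\Theta_1\nabla U'. \tag{5.4}
$$
Assumption 1 gives $|\Theta_s-\Theta_1|\le C\min(1,|d|)$. With (5.1), the three bounds in (a) now follow from (5.3), (5.2) and (5.4), respectively.

For (b), suppose that $\Delta>0$. If the segment $[q,q']$ avoids the ball in Assumption 1, then (5.3) gives, for small $h$,
$$0<-\tfrac m4|d|^2+Ch|p||d|.$$
If the segment meets the ball, then $Q\le C+|d|$, and so $|d|\le h|p|+Ch^2(1+|d|)$. In both cases $|d|\le ChP$. Insert this into (5.3) and (5.2), and use $1-\alpha\le\max(\Delta,0)$. ∎

On functions of $q$, the operator $M_0=\Pi M$ is the MALA kernel. We need a lower bound on its spectral gap, which follows from the usual conductance argument; compare [7].

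**Lemma 5.2.** For $\chi\in L_0^2(\pi)$, we have $\langle\chi,(I-M_0)\chi\rangle\ge ch^2\|\chi\|^2$.

*Proof.* By Lemma 5.1(b), the rejection probability from every point is at most $Ch^2\le1/8$. If $|x-y|\le h/4$, the Gaussian proposals from $x$ and $y$ have means at most $h/2$ apart. Their total variation distance is thus at most $1/4$. Hence $M_0(x,\cdot)$ and $M_0(y,\cdot)$ are within $1/2$ in total variation.

For a measurable set $S$, let
$$
S_1=\{x\in S:M_0(x,S^c)<1/4\},\qquad S_2=\{x\in S^c:M_0(x,S)<1/4\},
$$
and let $S_3$ be the remaining set. Then $\operatorname{dist}(S_1,S_2)\ge h/4$. By (2.3),
$$
\pi(S_3)\ge ch\big(\min(\pi(S),\pi(S^c))-\pi(S_3)\big).
$$
Reversibility gives $\int_SM_0(x,S^c)\,d\pi\ge\pi(S_3)/8$. The conductance is therefore at least $ch$. For a reversible kernel, the spectral gap at $1$ is at least one eighth of the squared conductance [12]. ∎

*Proof of Proposition 3.3.* Normalise $\|f\|=1$. Put $v=b(q)\cdot p$, $r=h^{-3/2}$ and
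$$
\beta=P^3Q|b|+\alpha P'^3Q'|b'|.
$$
Lemma 2.1 and (3.2) give $\|\beta\|+\|Db\|\le C$.

**Step 1: an exact identity.** Define
$$
\psi_1=f-\frac vh,\qquad u=\frac\alpha h(b'-b),\qquad \omega=\frac1h(b'-b)\otimes\nabla_p\alpha.
$$
The function $\alpha$ is locally Lipschitz, and $|\nabla_p\alpha|\le\alpha|\nabla_p\Delta|$ almost everywhere. Hence
$$
D_pu=\alpha\,Db(q')+\omega,\qquad|\omega|\le Ch^2\beta. \tag{5.5}
$$

The definition of $M$ gives
$$
f-(I-M)\psi_1=(1-\alpha)f+\alpha\Big(f'+\frac{b'\cdot p'+b\cdot p}h\Big).
$$
Since $f=\nabla^*b$, formula (3.1) gives
$$
f'+\frac{b'\cdot p'}h=-(\operatorname{div}b)(q')+\frac{b'\cdot p}h+\frac12b'\cdot(\nabla U'-\nabla U).
$$
Write $\nabla_p^*u=p\cdot u-\operatorname{div}_pu$. Combining the last three displays, we obtain
$$
f=(I-M)\psi_1+\frac{2v}h+\nabla_p^*u+e_1+e_2, \tag{5.6}
$$
where
$$
e_1=(1-\alpha)\Big(f-\frac{2v}h\Big)+\operatorname{Tr}\omega,\qquad e_2=\frac\alpha2\,b'\cdot(\nabla U'-\nabla U).
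$$

**Step 2: the main term.** At fixed $q$, the field $u$ belongs to the Gaussian Sobolev space in $p$. Integration by parts, and (2.1) for the Gaussian measure, give
$$
\Pi\nabla_p^*u=0,\qquad\|\nabla_p^*u\|^2\le\|u\|^2+\|D_pu\|^2.
$$
By (5.5) and (3.2), $\|D_pu\|\le\|Db\|+Ch^2$.

To estimate $u$, let $E=\{|p|\le h^{-1/2},\ |q|\le r/2\}$. Outside $E$, both $P+hQ$ and $P'+hQ'$ are at least $ch^{-1/2}$, by (5.1). Therefore
$$
\mathbf 1_{E^c}\le Ch^{3/2}\min(P^3Q,\;P'^3Q'),
$$
and so $|u|\mathbf 1_{E^c}\le C\sqrt h\,\beta$.

On $E$, let $(q_t,p_t)$ be the leapfrog step (3.1) with step size $t\in[0,h]$. Then $|q_t-q|\le C\sqrt h$, so $|q_t|\le r$. Lemma 5.1(a) gives $|H(q_t,p_t)-H(q,p)|\le Ch$. Moreover,
$$
|\partial_tq_t-p_t|=\frac t2|\nabla U(q_t)-\nabla U(q)|\le Ch^{3/2}.
$$
The map $(q,p)\mapsto(q_t,p_t)$ preserves volume, and $\Pi|Db\,p|^2=|Db|^2$. A change of variables therefore yields
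$$
\|u\mathbf 1_E\|\le\frac1h\int_0^h\big\|\mathbf 1_E\,Db(q_t)\partial_tq_t\big\|\,dt\le(1+Ch)\|\mathbf 1_{\{|q|\le r\}}Db\|.
$$
In particular $\|u\|\le C$, and
$$
\|\nabla_p^*u\|^2\le\|Db\|^2+\|\mathbf 1_{\{|q|\le r\}}Db\|^2+Ch. \tag{5.7}
$$

**Step 3: the remainder.** Lemma 5.1(b) and (5.5) give $\|e_1\|\le Ch^2$. The primed form of (5.1) gives $|e_2|\le Ch\beta$, so $\|e_2\|\le Ch$.

The conditional mean of $e_2$ is smaller. Substitute $\alpha b'=b-(1-\alpha)b+hu$ and treat the three terms separately.

* We have $\nabla U'-\nabla U=D^2U(q)d+O(\min(|d|,|d|^2))$ and $\Pi d=-h^2\nabla U/2$. Hence $|b\cdot\Pi(\nabla U'-\nabla U)|\le Ch^2Q|b|$.
* Lemma 5.1(b) gives $(1-\alpha)|b||d|\le Ch^3P^3|b|$.
* By (5.1),
$$h|u||d|\le h^2|u||p|+Ch^2Q\,\alpha|b'-b|\le h^2|u||p|+Ch^2\beta.$$
Also $\|\Pi(|u||p|)\|\le\sqrt n\,\|u\|$, by the Cauchy–Schwarz inequality in $p$.

Thus $\rho=\Pi(e_1+e_2)$ satisfies $\|\rho\|\le Ch^2$. Taking expectations in (5.6) shows that $\pi(\rho)=0$.

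By Lemma 5.2 there is $\chi\in L_0^2(\pi)$ with $(I-M_0)\chi=\rho$, and
$$
\langle\chi,(I-M)\chi\rangle=\langle\chi,\rho\rangle\le Ch^{-2}\|\rho\|^2\le Ch^2.
$$
As $M$ is a self-adjoint contraction, both $\mathcal D_M(\chi)$ and $\|(I-M)\chi\|^2$ are at most twice this quantity.

Set
$$
\psi=\psi_1+\chi,\qquad g=\nabla_p^*u+e_1+e_2-(I-M)\chi.
$$
Then (3.3) holds, $\Pi g=0$, and
$$
\|g\|\le\|\nabla_p^*u\|+Ch,\qquad\mathcal D_M(\psi)^{1/2}\le\mathcal D_M(\psi_1)^{1/2}+Ch. \tag{5.8}
$$

**Step 4: the accept-reject noise.** The conditional variance formula reads
$$
\mathcal D_M(\psi_1)=\mathbb E\Big[\alpha(1-\alpha)\Big(f-f'-\frac{v+v'}h\Big)^2\Big].
$$
Lemma 5.1(b) gives $\mathbb E[(1-\alpha)(f^2+v^2/h^2)]\le Ch$.

By Lemma 5.1(a), $1-\alpha\le Ch^3Q'^2P'^3$. With (3.2) and Lemma 2.1, this gives $\mathbb E[\alpha(1-\alpha)v'^2/h^2]\le Ch$.

On $\{|q'|\le2r\}$, the first bound of Lemma 5.1(a) gives $1-\alpha\le ChP'^2$. Using (3.2) on this set and on its complement,
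$$
\mathbb E[\alpha(1-\alpha)f'^2]\le\|\mathbf 1_{\{|q|>2r\}}f\|^2+Ch.
$$
Hence
$$
\mathcal D_M(\psi_1)^{1/2}\le\|\mathbf 1_{\{|q|>2r\}}f\|+C\sqrt h. \tag{5.9}
$$

**Step 5: conclusion.** Choose a smooth $\eta$ with values in $[0,1]$, equal to $1$ for $|q|\le r$ and to $0$ for $|q|\ge2r$, with $|\nabla\eta|\le2/r$. Apply (2.1) to $\eta b$. Since $Db$ is symmetric,
$$
\|\eta Db\|^2\le\|\eta f\|^2+\kappa\|b\|^2+Ch.
$$
Together with Lemma 2.1, this gives
$$
\|Db\|^2+\|\mathbf 1_{\{|q|\le r\}}Db\|^2+\|\mathbf 1_{\{|q|>2r\}}f\|^2\le2\|f\|^2+2\kappa\|b\|^2+Ch.
$$
Combining this with (5.7), (5.8) and (5.9) proves (3.4). ∎

## 6 Discussion

### 6.1 Relation to previous methodologies

Nüsken and Pavliotis [18] reduce asymptotic variance by coupling replicas while preserving the path law of each. Farell [9] studies zero-sum noise for parallel Langevin chains. Here the individual path laws change, while the product equilibrium is preserved. Metropolisation of interacting samplers is treated in [21].

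Thermostats that preserve local momentum are familiar from dissipative particle dynamics [8] and multiparticle collision dynamics [16], and they motivate (1.2). A Gram matrix serves as the mobility in the stochastic Stein variational sampler of [10], which also preserves a product measure. Regularised Gram matrices occur in the deterministic momentum method of [22]. To our knowledge, bounds such as Corollary 3.5 and Theorem 4.1 have not been obtained for these dynamics.

Control functionals [19] combine the representation $f-\pi(f)=\nabla^*b$ with kernel regression. They improve on the Monte Carlo rate for sufficiently smooth integrands by post-processing the samples. Our estimator is the unweighted average, and Corollary 3.5(i) needs no smoothness of $f$.

The test function $b\cdot p$ and its estimation through Bochner's identity come from hypocoercivity theory [6, 3]. The factorisation of generalised Hamiltonian Monte Carlo into two reversible kernels is used in [1]. The forward-backward martingale decomposition goes back to Lyons and Zheng [15].

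### 6.2 Computational cost and the nonconvex case

A direct implementation of step 2 takes $O(N^3+nN^2)$ arithmetic operations. The threshold $N_0$ in Corollary 3.5(i) comes from compactness and is not quantified. For tempered $U$ and $f$, the exponents in Corollary 3.5(ii) and Theorem 4.1 are independent of the dimension, but the constants are not. We therefore make no claim about total running time in high dimension, or about the time needed to reach equilibrium.

For nonconvex $U$, the bound $2(1+\kappa C_P)$ is still independent of the step size. It can be large for metastable targets, and we do not claim that it is optimal there.

### 6.3 Conclusion

For convex potentials satisfying Assumption 1, the best worst-case guarantee that friction can give the Metropolised dynamics, in the small step limit, is one effective sample for every two gradient evaluations. The single formula (1.2) attains this guarantee asymptotically. It remains to determine how few replicas suffice for structured targets, and whether low-rank kernels in a few slow coordinates retain most of the gain.

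## References

1. C. Andrieu and S. Livingstone. Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* 49, 2021.
2. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
3. Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247, 2023.
4. M. Chak, N. Kantas, T. Lelièvre and G. A. Pavliotis. Optimal friction matrix for underdamped Langevin sampling. arXiv:2112.06844.
5. B. Cousins and S. Vempala. A cubic algorithm for computing Gaussian volume. *Proc. SODA*, 2014.
6. J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367, 2015.
7. R. Dwivedi, Y. Chen, M. J. Wainwright and B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. *J. Mach. Learn. Res.* 20, 2019.
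8. P. Español and P. Warren. Statistical mechanics of dissipative particle dynamics. *Europhys. Lett.* 30, 1995.
9. R. Farell. How should parallel Langevin chains share noise? arXiv:2611.19784.
10. V. Gallego and D. Ríos Insua. Stochastic gradient MCMC with repulsive forces. arXiv:1812.00071.
11. A. M. Horowitz. A generalized guided Monte Carlo algorithm. *Phys. Lett. B* 268, 1991.
12. G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* 309, 1988.
13. B. Leimkuhler and P. A. Whalley. Accelerated sampling using position-adaptive Langevin dynamics. arXiv:2606.26881.
14. K. Lim and M. Tao. Appropriate state-dependent friction coefficient accelerates kinetic Langevin dynamics. arXiv:2312.07817.
15. T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
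16. A. Malevanets and R. Kapral. Mesoscopic model for solvent dynamics. *J. Chem. Phys.* 110, 1999.
17. J. C. Mattingly, A. M. Stuart and D. J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.* 101, 2002.
18. N. Nüsken and G. A. Pavliotis. Constructing sampling schemes via coupling: Markov semigroups and optimal transport. arXiv:1806.11026.
19. C. J. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B* 79, 2017.
20. R. D. Skeel and C. Hartmann. Choice of damping coefficient in Langevin dynamics. arXiv:2106.11597.
21. B. Sprungk, S. Weissmann and J. Zech. Metropolis-adjusted interacting particle sampling. arXiv:2312.13889.
22. V. Stein and W. Li. Accelerated Stein variational gradient flow. arXiv:2503.23462.
23. D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.
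24. X. Ye, Y. Wang and Z. Zhang. Asymptotic variance and quantitative central limit theorem for underdamped Langevin dynamics on Riemannian manifolds. arXiv:2611.40263.
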